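# A short convergence proof for a proximal point method for difference of convex functions in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal point method of Bento, Bitar, Cruz Neto, Soubeyran and Souza [Comput. Optim. Appl., 75 (2020)] for a difference $G-H$ of convex vector functions on a closed convex set, with $H$ continuously differentiable. Their main theorem states that, for bounded proximal parameters and a quasi distance comparable to the Euclidean norm, every cluster point of the method is Pareto critical. We give an elementary proof, which compares one iterate with one test point and uses no multipliers or subdifferentials. Their lower bound on the proximal parameters and their positivity normalization of the objective are not needed.

**Keywords** Multi-objective programming · proximal point method · DC function · quasi distance · Pareto critical point

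## 1 Introduction

This paper concerns the search for Pareto critical points of a DC vector function, that is, of a difference $F=G-H$ of two componentwise convex functions. The proximal point method was carried over to convex vector optimization by Bonnel et al. [4], who confine each step to the improving set, where no objective exceeds its current value. It was later studied for locally Lipschitz objectives (see Bento et al. [2,3]), and max-type variants were designed for DC and DC-type objectives (see Ji et al. [7] and Tuyen et al. [10]).

Bento, Bitar, Cruz Neto, Soubeyran and Souza [1] keep the improving set, linearize $H$, and regularize with the square of a quasi distance. Their motivation is a group of agents, none of whom accepts a loss. Their main result [1, Theorem 2] is that cluster points are Pareto critical, under the assumptions recalled in Section 4.

The difficulty is that the improving sets are non-convex and change at every step. Following [2], the proof in [1] applies the non-smooth Fritz John theorem of Minami [8] to each subproblem. It then computes Clarke subdifferentials of the squared quasi distance and of a distance function, shows that the steps tend to zero, and passes to the limit in bounded sequences of multipliers and subgradients. The more recent analyses of related methods in [3,10] also take limits in subdifferential inclusions. We know of no proof of [1, Theorem 2] that avoids this route.

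Our aim is to prove the theorem from the definition of a critical point. The function minimized at each step comes from a vector model that lies above $F$. Hence a point at which the model is strictly below the limiting value of $F$ belongs to the improving set, and it also beats the next iterate. Such a point cannot exist, yet a non-critical cluster point would produce one.

Testing an upper model at a fixed point is the idea of Razaviyayn et al. [9, Theorem 1], who treat one objective on a fixed convex set. What we add is that, in vector form, the same inequality makes the test point feasible, so the geometry of the improving sets plays no role.

Sections 2 and 3 collect the definitions. Section 4 recalls the algorithm, and Section 5 contains the proof. Section 6 reads the result in terms of the "group dynamic" problem, and Section 7 concludes.

## 2 Quasi distance

A function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ is a *quasi distance* if it satisfies the triangle inequality and if $q(x,y)=q(y,x)=0$ holds exactly when $x=y$. Symmetry is not required. As in [1], we impose the following.

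**Condition 1:** For some $\alpha,\beta>0$,
$$
\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|,\qquad\forall x,y\in\mathbb R^n. \tag{1}
$$

The triangle inequality then gives $|q(u,x)-q(u,y)|\le\beta\|x-y\|$, so $q(u,\cdot)$ is continuous.

## 3 Multi-objective optimization

Let $\mathcal I=\{1,\dots,m\}$ and $e=(1,\dots,1)\in\mathbb R^m$. For $a,b\in\mathbb R^m$, we write $a\preceq b$ if $a_i\le b_i$ for all $i\in\mathcal I$, and $a\prec b$ if $a_i<b_i$ for all $i\in\mathcal I$. A point $x\in\Omega$ is a *weak Pareto point* of a vector function $\Phi$ in $\Omega$ if no $y\in\Omega$ satisfies $\Phi(y)\prec\Phi(x)$.

A vector function is called convex when its components are. Recall that a convex function $\mathbb R^n\to\mathbb R$ is locally Lipschitz and has an affine minorant. If $H:\mathbb R^n\to\mathbb R^m$ is convex and differentiable, with Jacobian $JH$, then
$$
H(x)+JH(x)(y-x)\preceq H(y),\qquad\forall x,y\in\mathbb R^n. \tag{2}
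$$

The Clarke directional derivative [6] of a locally Lipschitz function $f$ is
$$
f^\circ(x,d)=\limsup_{u\to x,\ t\downarrow0}\frac{f(u+td)-f(u)}{t}.
$$
Keeping $u=x$ gives the only property of it that our main proof needs:
$$
\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}{t}\le f^\circ(x,d). \tag{3}
$$

Let $F=(f_1,\dots,f_m)$ be locally Lipschitz and let $\mathcal D$ be closed and convex. As in [1], a point $x\in\mathcal D$ is a *Pareto critical point* of $F$ in $\mathcal D$ if for every $y\in\mathcal D$ there is $i\in\mathcal I$ with $f_i^\circ(x,y-x)\ge0$.

## 4 The algorithm

The data are those of [1]:

- $\mathcal D\subset\mathbb R^n$ is non-empty, closed and convex;
- $F=G-H$, where $G,H:\mathbb R^n\to\mathbb R^m$ are convex and $H$ is continuously differentiable;
- $q$ is a quasi distance satisfying Condition 1;
- $z\succeq0$ is a non-zero vector of $\mathbb R^m$;
- $\lambda_k>0$, $\varepsilon^k\succ0$ and $\|\varepsilon^k\|=1$ for all $k$.

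Given an iterate $x^k$, define the improving set and the model by
$$
\Omega_k=\{x\in\mathcal D: F(x)\preceq F(x^k)\},
$$
$$
M_k(x)=G(x)-H(x^k)-JH(x^k)(x-x^k)+\frac{\lambda_k}{2}q^2(x^k,x)\,\varepsilon^k .
$$
By (2), the model lies above the objective:
$$
F(x)\preceq M_k(x),\qquad\forall x\in\mathbb R^n. \tag{4}
$$

**ALGORITHM 1** ([1]).

**Initialization:** Pick $x^0\in\mathcal D$.

**Stopping rule:** If $x^k$ is Pareto critical, all later iterates equal $x^k$.

**Iterative step:** Otherwise, pick
$$
x^{k+1}\in\arg\min\{\langle M_k(x),z\rangle : x\in\Omega_k\}. \tag{5}
$$

*Remark 1* The subproblem in [1] is written without the term $-H(x^k)$. This term is constant in $x$, so the minimizers are the same.

*Remark 2* The convergence theorem of [1] assumes that $\{\lambda_k\}$ is bounded and that $\liminf_k\lambda_k\langle\varepsilon^k,z\rangle>0$. It also works under the normalization $F\succ0$, $G\succeq0$. Of these hypotheses we keep only the first.

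The next fact is not used in Section 5. We include it to show that the iterates exist without the normalization.

**Proposition 1** *Algorithm 1 is well-defined.*

*Proof* The set $\Omega_k$ is closed and contains $x^k$, and $\langle M_k(\cdot),z\rangle$ is continuous. Since $\langle G(\cdot),z\rangle$ has an affine minorant, (1) bounds $\langle M_k(x),z\rangle$ from below by an affine function of $x$ plus $\frac12\lambda_k\alpha^2\langle\varepsilon^k,z\rangle\|x-x^k\|^2$. As $\langle\varepsilon^k,z\rangle>0$, this bound is coercive, so the minimum in (5) is attained. □

## 5 Convergence analysis

**Theorem 1** *Let the data be as in Section 4, with $\{\lambda_k\}$ bounded, and let $\{x^k\}$ be generated by Algorithm 1. Then each cluster point of $\{x^k\}$ is a Pareto critical point of $F$ in $\mathcal D$.*

*Proof* If the stopping rule is ever met, there is nothing to prove, so assume that (5) holds for all $k$. Let $\hat x\in\mathcal D$ be a cluster point. Since $x^{k+1}\in\Omega_k$ and $F$ is continuous,
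$$
F(\hat x)\preceq F(x^{k+1})\preceq F(x^k),\qquad\forall k. \tag{6}
$$
Put $c=\frac12\beta^2\sup_k\lambda_k$ and
$$
U(x,w)=G(w)-H(x)-JH(x)(w-x)+c\|w-x\|^2e.
$$
By (1) and $\varepsilon^k\preceq e$, we have $M_k(w)\preceq U(x^k,w)$. Since $H$ is differentiable, $U(\hat x,w)=F(w)+o(\|w-\hat x\|)$ as $w\to\hat x$.

Suppose that $\hat x$ is not Pareto critical. Then there is $y\in\mathcal D$ such that $d=y-\hat x$ satisfies $f_i^\circ(\hat x,d)<0$ for all $i\in\mathcal I$. By the last expansion and (3),
$$
\limsup_{t\downarrow0}\frac{U_i(\hat x,\hat x+td)-f_i(\hat x)}{t}\le f_i^\circ(\hat x,d)<0,\qquad\forall i\in\mathcal I.
$$
Hence we can fix $t\in(0,1)$ such that $w=\hat x+td\in\mathcal D$ satisfies $U(\hat x,w)\prec F(\hat x)$. Since $U(\cdot,w)$ is continuous and $\hat x$ is a cluster point, $U(x^k,w)\prec F(\hat x)$ for some $k$. For this $k$, (4) and (6) give
$$
F(w)\preceq M_k(w)\prec F(\hat x)\preceq F(x^{k+1})\preceq M_k(x^{k+1}). \tag{7}
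$$
Thus $F(w)\prec F(x^{k+1})\preceq F(x^k)$, so $w\in\Omega_k$. Also $M_k(w)\prec M_k(x^{k+1})$, so $\langle M_k(w),z\rangle<\langle M_k(x^{k+1}),z\rangle$. This contradicts (5). □

By Remarks 1 and 2, Theorem 1 contains [1, Theorem 2]. It also yields the practical stopping test of [1, Corollary 2].

**Corollary 1** *If $x^{k+1}=x^k$ in Algorithm 1, then $x^k$ is Pareto critical.*

*Proof* The constant sequence equal to $x^k$ is a run of Algorithm 1 started at $x^k$, with parameters constantly equal to $\lambda_k$ and $\varepsilon^k$. Apply Theorem 1 to it. □

The same proof applies to a wider class of methods, provided that their iterates exist.

**Corollary 2** *Keep the data of Section 4, except that $G$ is only locally Lipschitz and $q$ is any function with $0\le q(x,y)\le\beta\|x-y\|$. Let $\{\lambda_k\}$ be bounded, let $x^0\in\mathcal D$, and let $x^{k+1}$ be a weak Pareto point of $M_k$ in $\Omega_k$ for every $k$. Then each cluster point of $\{x^k\}$ is a Pareto critical point of $F$ in $\mathcal D$.*

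*Proof* The derivation of (7) used only that $G$ is locally Lipschitz, that $0\le q(x,y)\le\beta\|x-y\|$, and that $x^{k+1}\in\Omega_k$, together with hypotheses that are unchanged. As before, (7) gives $w\in\Omega_k$ and $M_k(w)\prec M_k(x^{k+1})$. This is impossible for a weak Pareto point $x^{k+1}$. □

*Remark 3* Corollary 2 allows the weight $z$ to change with $k$. With $H=0$ and $q(x,y)=\|x-y\|$, it gives the criticality of cluster points for the locally Lipschitz method of [2] with bounded $\{\lambda_k\}$.

*Remark 4* The chain (7) is a vector form of the one in the proof of [9, Theorem 1]. That theorem does not apply here, since it requires every subproblem to have the same convex feasible set. The first inequality of (7) is what replaces this requirement. Points common to all the improving sets already serve as comparison points in the convex analysis of [4]. Vector upper models appear in Chen et al. [5], for smooth unconstrained problems with max-type subproblems.

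*Remark 5* Neither the boundedness of $\{\lambda_k\}$ nor the differentiability of $H$ can simply be dropped. Take $n=m=1$, $\mathcal D=\mathbb R$, $q(x,y)=|x-y|$, $z=\varepsilon^k=1$ and $F(x)=x$, which has no critical point.

- For $G(x)=x$, $H=0$ and $\lambda_k=2^k$, we get $x^{k+1}=x^k-2^{-k}$, which converges.
- For $G(x)=x+|x|$, $H(x)=|x|$, $\lambda_k=1$ and $x^0=0$, use the subgradient $1$ in place of $JH(0)$. The model is $|x|+x^2/2$, so the sequence stays at $0$.

## 6 The "group dynamic" problem

In the model of [1, Section 6], agent $i$ has revenue $-g_i$ and cost $-h_i$, where $g_i$ and $h_i$ are the components of $G$ and $H$. Each agent knows the revenue but only a linear approximation of the cost. At a position $x$, agent $i$ therefore regards a move to $y$ as profitable when
$$
g_i(y)-g_i(x)-\langle\nabla h_i(x),y-x\rangle<0. \tag{8}
$$
In these terms, Theorem 1 reads as follows.

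**Corollary 3** *Under the assumptions of Theorem 1, if $x$ is a cluster point of $\{x^k\}$, then no $y\in\mathcal D$ satisfies (8) for all $i\in\mathcal I$.*

*Proof* Let $y\in\mathcal D$ and $d=y-x$. For $u\in\mathbb R^n$ and $t\in(0,1]$, convexity of $g_i$ and (2) give
$$
\frac{f_i(u+td)-f_i(u)}{t}\le g_i(u+d)-g_i(u)-\langle\nabla h_i(u),d\rangle .
$$
Letting $u\to x$ and $t\downarrow0$, we see that $f_i^\circ(x,d)$ is at most the left-hand side of (8). By Theorem 1, $f_i^\circ(x,d)\ge0$ for some $i$. □

So at a cluster point no feasible move looks profitable to the whole group, even if moving is free.

## 7 Final remarks

The convergence theorem of [1] has been reduced to the chain of inequalities (7). The argument needs a model that lies above $F$ and agrees with it to first order, and iterates along which no objective increases. It needs neither optimality conditions for the subproblems nor an estimate on the length of the steps. Like [1, Theorem 2], our result describes the cluster points that exist. It does not assert that there are any, or that the whole sequence converges.
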